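\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Om}{\Omega}
\newcommand{\tmun}{\widetilde{\mu}_n}
\newcommand{\tPn}{\widetilde{P}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
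\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak}

\title{Conditionally Resampled Sliding-Window Count Chains:\\ Cutoff, Fast Diffusion, and Intersection Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long the resampled count chain of a length-$n$ window of a reversible Markov chain $P$ takes to forget its initial counts. Write $\gamma=\Gap(P)$. For every fixed irreducible $P$ with positive holding probabilities, we prove cutoff at time
\[
\frac{2-\gamma}{2\gamma}\,n\log n
\]
with window $O(n)$. When $P$ varies with $n$, a second time scale appears. For lazy $P$ the counts follow a discrete fast diffusion equation, under which a concentrated mass evaporates slowly. For transitive chains, the evaporation time agrees with the intersection time of two independent trajectories, up to a factor $O(\sqrt{\log(2/\gamma)})$. Our bounds hold as soon as $n$ exceeds a fixed power of the inverse of the smallest positive stationary edge weight. In this range the mixing time for the torus $\mathbb Z_L^d$ is of order $n(L^2\log n+L^{d/2})$, so evaporation can dominate precisely when $d\ge5$. For the lazy complete graph we find both terms with their exact constants.
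\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

The convergence of a reversible Markov chain is usually measured by its spectral gap or by its mixing time \cite{LP}. The gap describes the decay of correlations in equilibrium. The mixing time also accounts for the journey from an atypical initial state. This paper studies that journey for a chain on occupation counts introduced by Xiang, Xin and Zhang \cite{XXZ}.

Let $P=(p(x,y))$ be irreducible and reversible on a finite set $\Om$, with stationary law $\pi$. A state of the count chain is the vector $\eta$ of occupation counts of a path of length $n$. In one step, the chain draws a stationary path conditioned to have counts $\eta$, extends it by one transition of $P$, deletes its first state, and records the new counts. We denote the kernel by $\tPn$ and its total-variation mixing time by $\tmix(\varepsilon)$.

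It is proved in \cite{XXZ} that $\Gap(\tPn)=\Theta_P(1/n)$ when all entries of $P$ are positive. The least likely count vectors have exponentially small mass, so the standard spectral bounds place $\tmix$ only between orders $n$ and $n^2$. Our question is the following: \emph{how long does the count chain take to mix, and which features of $P$ decide it?} The difficulty is that the transition probabilities are not explicit. They are given by the endpoints of a path conditioned on all of its occupation counts, and these counts may be very unlikely.

The main contribution is an answer with two terms. One is determined by $\Gap(P)$. The other is the time needed to disperse a concentrated mass, and it can be much larger even when $\Gap(P)=1/2$.

\subsection*{Background, main statement, and proof strategy}

Let $\gamma=\Gap(P)$, let $\Pi$ be the kernel all of whose rows equal $\pi$, and put
\[
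\kappa:=\max_{p(x,y)>0}\frac1{\pi(x)p(x,y)},
\qquad
\cI:=\Bigl\|\sum_{k\ge0}(P^k-\Pi)\Bigr\|_{L^1(\pi)\to L^2(\pi)} .
\]
We call $P$ lazy if $p(x,x)\ge1/2$ for all $x$. If $P$ is transitive with eigenvalues $\lambda_j$, then $\cI^2=\sum_{j\ge2}(1-\lambda_j)^{-2}$. Peres, Sauerwald, Sousi and Stauffer \cite[Theorem~1.5]{PSSS} showed that, for lazy transitive reversible chains, the square root of this sum is within absolute constant factors of the \emph{intersection time}. This is the expected time, from the worst starting points, until the ranges of two independent trajectories meet.

\begin{theorem}[Mixing time of the count chain]\label{thm:intro}
Let $P$ be irreducible and reversible on at least two states, with $p(x,x)>0$ for all $x$.
\begin{enumerate}
\item[(i)] For every $\varepsilon\in(0,1)$, as $n\to\infty$,
\[
\tmix(\varepsilon)=\frac{2-\gamma}{2\gamma}\,n\log n+O_{P,\varepsilon}(n).
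\]
\item[(ii)] There are absolute constants $c,C>0$ such that, if $P$ is lazy and $n\ge\kappa^C$,
\[
c\,n\Bigl(\frac{\log n}{\gamma}+\cI\Bigr)
\le\tmix(1/4)\le
C\,n\Bigl(\frac{\log n}{\gamma}+\cI\log\frac2\gamma\Bigr).
\]
\end{enumerate}
\end{theorem}

Part (i) covers every strictly positive reversible kernel. The more precise Theorem~\ref{thm:main} also gives cutoff when the second term dominates. For example, take $\pi$ uniform on $m$ states and $n\ge m^C$. If $P=\Pi$, the count chain is an Ehrenfest urn and mixes in $O(n\log n)$ steps, whatever the value of $m$. For $P=(I+\Pi)/2$ we obtain
\[
\tmix(1/4)=n\Bigl(\boldsymbol\pi\sqrt{m/2}+\tfrac32\log n+O(\log m)\Bigr),
\qquad \boldsymbol\pi=3.14159\ldots
\]
For lazy simple random walk on $\mathbb Z_L^d$ the order is $n(L^2\log n+L^{d/2})$.

\paragraph{Proof strategy.}
Let $h$ be the density of $\eta/n$ with respect to $\pi$, and solve $u\cdot Pu=h$. Reversing a segment of the hidden path preserves its counts and changes its weight by an explicit factor. The resulting identities show that the endpoints have density nearly proportional to $u$, unless some counts are very small. A logarithmic Lyapunov function shows that the chain spends little time at such count vectors. It therefore follows the equation
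\begin{equation}\label{eq:intro-flow}
\partial_th=\frac{(P-I)u}{\pi(u)},\qquad u\cdot Pu=h,
\end{equation}
on the time scale $n$. Linearizing at $h=1$ gives the operator $(I-P)(I+P)^{-1}$ and the first term of the mixing time. The nonlinear regime gives the second.

The equation $u\cdot Pu=h$ is a symmetric matrix scaling problem \cite{Sinkhorn}, and its solution is the optimizer in the Donsker--Varadhan formula \cite{DV}. That conditioning on empirical averages produces a tilted Markov chain is classical; see Csisz\'ar, Cover and Choi \cite{CCC} and Bolthausen and Schmock \cite{BS}. We need exact conditioning, errors polynomial in $\kappa$, and information at the boundary of the simplex, so we give a direct proof. The reversal of an initial segment is P\'osa's rotation \cite{Posa}. Near equilibrium we follow the familiar scheme of concentration followed by coupling; compare Barbour, Brightwell and Luczak \cite{BBL}. For $P=\Pi$ the count chain was diagonalized by Khare and Zhou \cite{KZ}.

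If $P=I+\delta\mathcal L$ with $\delta$ small, then $u\approx\sqrt h$, and \eqref{eq:intro-flow} is approximately a time change of the fast diffusion equation $\partial_th=\mathcal L\sqrt h$. We analyze it in the $H^{-1}$ norm, a method due to Br\'ezis \cite{Brezis} and used on finite chains by Erbar and Maas \cite{EM}. Br\'ezis and Friedman \cite{BF} showed that a Dirac mass does not spread under $\partial_th=\Delta h^a$ on $\mathbb R^d$ when $0<a\le(d-2)/d$. For $a=1/2$ the critical dimension is four, which agrees with our result on tori. A different particle model for fast diffusion is studied in \cite{HJV}.

\subsection*{The Paper Organization}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:chain} constructs the limiting flow and states the main theorems, which are proved in Section~\ref{sec:proof}. Section~\ref{sec:tau} compares the evaporation time of the flow with $\cI$. Sections~\ref{sec:complete} and~\ref{sec:torus} treat the complete graph and the torus, and Section~\ref{sec:open} describes what remains open.

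\section{Notation and mixing-time convention}\label{sec:notation}

Throughout, $m=|\Om|\ge2$ and $P$ is irreducible and reversible with $p(x,x)>0$ for all $x$. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m$. We put
\[
\gamma:=1-\lambda_2,\qquad \theta:=\frac{\gamma}{2-\gamma}\ge\frac\gamma2,\qquad Q_{xy}:=\pi(x)p(x,y),
\]
and write $x\sim y$ if $Q_{xy}>0$. We have $\kappa\ge\max\{4,m\}$, and $\pi(x),p(x,y)\ge1/\kappa$ for $x\sim y$. Hence $\lambda_m\ge-1+2/\kappa$. The usual path bounds give $\gamma\ge\kappa^{-2}$ and show that all mean hitting times are at most $\kappa^2$.

Subscripts $x,y,z,o$ denote values of a function at states. Products of functions are pointwise. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, $\|\cdot\|_p$ for the norm of $L^p(\pi)$, and $|\cdot|$ for the maximum norm. Set
\[
G:=\sum_{k\ge0}(P^k-\Pi),\qquad \|g\|_{-1}^2:=\ip{g}{Gg},\qquad
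\cD:=\{h\ge0:\pi(h)=1\}.
\]
Thus $G(I-P)=I-\Pi$. With $\tmun$ the stationary law of $\tPn$,
\[
\tmix(\varepsilon):=\min\Bigl\{k:\max_\eta\|\tPn^k(\eta,\cdot)-\tmun\|_{\mathrm{TV}}\le\varepsilon\Bigr\}.
\]

The letters $c,C$ denote positive absolute constants that may change from line to line. Given $\varepsilon\in(0,1)$, put
\[
K:=\max\{\kappa,\ 1/\varepsilon,\ 1/(1-\varepsilon)\}.
\]
We write $a\preceq b$ if $a\le K^Cb$, and $O_*(b)$ for a quantity whose size is $\preceq b$. All the norms above are equivalent in this sense on mean-zero functions. We assume from now on that
\begin{equation}\label{eq:n-large}
n\ge K^{C_0}.
\end{equation}
The absolute constant $C_0$ is chosen last. Each of the finitely many errors $O_*(n^{-c})$ below is then smaller than any required fixed power of $1/K$.

\section{The count chain and its fluid limit}\label{sec:chain}

\subsection{The count transition}

The stationary law of a path $U=(U_1,\dots,U_n)$ can be written as
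\begin{equation}\label{eq:weight}
\mu_n(U)=\prod_{i=1}^n\pi(U_i)\prod_{i=1}^{n-1}w_{U_iU_{i+1}},
\qquad w_{xy}:=\frac{Q_{xy}}{\pi(x)\pi(y)}=w_{yx}.
\end{equation}
Let $N(U)$ be its count vector and $\tmun$ the law of $N(U)$. A count vector is \emph{attainable} if it has positive $\tmun$-mass. From an attainable $\eta$, the chain samples $U$ from $\mu_n(\cdot\mid N=\eta)$, samples $Z$ from $p(U_n,\cdot)$, and moves to $\eta-e_{U_1}+e_Z$, where $e_x$ is a unit vector. This kernel is irreducible on attainable vectors and reversible with respect to $\tmun$ \cite[Proposition~3.1]{XXZ}.

The \emph{density} of $\eta$ is the element of $\cD$ given by $h_x=\eta_x/(n\pi(x))$. A count vector with all entries at least $m$ is attainable: walk around a spanning tree and insert holding steps. Hence every element of $\cD$ is within $O_*(1/n)$ of an attainable density.

We write $\eta_k$ for the chain, $h_k$ for its density, and $\cF_k$ for its history. Let $r(\eta)$ be the density of $U_1$ with respect to $\pi$, given $N(U)=\eta$. By path reversal, $U_n$ has the same density, so $Z$ has density $Pr(\eta)$. Therefore
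\begin{equation}\label{eq:drift}
\E[h_{k+1}-h_k\mid\cF_k]=\frac1n(P-I)r(\eta_k),\qquad |h_{k+1}-h_k|\le\frac\kappa n.
\end{equation}

\subsection{A square root with respect to $P$}

\begin{lemma}[Existence, stability, and monotonicity]\label{lem:root}
For every $h\ge0$ there is a unique $u=u(h)\ge0$ with $uPu=h$. If $u=u(h)$ and $u'=u(h')$, then
\begin{equation}\label{eq:stability}
|u-u'|^2\le\kappa|h-h'|,\qquad (\min u)\,|u-u'|\le\kappa|h-h'|.
\end{equation}
If $P$ is lazy, then also
\begin{equation}\label{eq:monotone}
\ip{h-h'}{u-u'}\ge0.
\end{equation}
\end{lemma}

\begin{proof}
If $h>0$, the function $\frac12\ip{u}{Pu}-\pi(h\log u)$ attains its minimum on $(0,\infty)^\Om$, because $P$ has a positive diagonal. A minimizer satisfies $Pu=h/u$. Since $p(x,x)u_x^2\le h_x$, compactness gives a solution for every $h\ge0$.

Given solutions $u,u'$ for $h,h'$, put $\psi=(u-u')/(u+u')$, with $0/0=0$. By symmetry of $Q$,
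\[
\ip{h-h'}{\psi}
=\frac12\sum_{x,y}Q_{xy}(u_xu_y-u'_xu'_y)(\psi_x+\psi_y)
=\sum_{x,y}Q_{xy}\frac{(u_xu_y-u'_xu'_y)^2}{(u_x+u'_x)(u_y+u'_y)}.
\]
Keeping the diagonal terms gives $|u-u'|^2\le\kappa|h-h'|\,|\psi|$. This proves \eqref{eq:stability} and uniqueness.

Finally, put $a=(u+u')/2$ and $b=u-u'$. Then $h-h'=bPa+aPb$, so
\[
\ip{h-h'}{b}=\sum_{x,y}Q_{xy}a_x(b_y^2+b_xb_y)
\ge\sum_x\pi(x)a_xb_x^2\Bigl(2p(x,x)-\frac{1-p(x,x)}4\Bigr).
\]
The right-hand side is nonnegative when $P$ is lazy.
\end{proof}

For $h\in\cD$ we have $Q_{xx}u_x^2\le1$. Consequently
\[
u\le\sqrt\kappa,\qquad h\le\sqrt\kappa\,u,\qquad \kappa^{-1/2}\le\pi(u)\le\kappa^{1/2}.
\]
We define $R(h):=u(h)/\pi(u(h))$. Reversibility gives the identity
\begin{equation}\label{eq:variance-identity}
\ip{h}{(I-P)u}=\pi\bigl(u\,[P(u^2)-(Pu)^2]\bigr)\ge0.
\end{equation}

\subsection{The fast diffusion flow}

Let $P$ be lazy and $h\in\cD$. Consider first
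\begin{equation}\label{eq:unnormalized}
\frac{d\tilde h}{ds}=(P-I)u(\tilde h),\qquad \tilde h(0)=h.
\end{equation}
Extend $u(\cdot)$ to $\mathbb R^\Om$ by taking the positive part of its argument. Peano's theorem gives a solution. It conserves $\pi(\tilde h)$, and a nonpositive coordinate has nonnegative derivative. Thus it stays in $\cD$ and exists for all time. By \eqref{eq:monotone}, the $\|\cdot\|_{-1}$-distance between two solutions does not increase, so the solution is unique.

Put $t(s)=\int_0^s\pi(u(\tilde h(s')))\,ds'$ and $\Phi_{t(s)}h:=\tilde h(s)$. Then $t\mapsto\Phi_th$ is the unique solution in $\cD$ of
\begin{equation}\label{eq:flow}
\partial_th=(P-I)R(h)
\end{equation}
with the given initial value. We define the \emph{evaporation time}
\[
\tau:=\sup\bigl\{t\ge0:\ |\Phi_th-1|\ge\tfrac12\text{ for some }h\in\cD\bigr\}.
\]
It depends on $P$ but not on $n$.

\subsection{The fluid limit and the main mixing-time bounds}

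\begin{theorem}[Fluid limit]\label{thm:fluid}
Let $P$ be lazy and assume \eqref{eq:n-large}. If $h\in\cD$ and $|h_0-h|\le n^{-1/2}$, then for every $T\ge1$,
\[
\max_{k\le Tn}\E\,|h_k-\Phi_{k/n}h|\preceq T^2n^{-1/800}.
\]
\end{theorem}

\begin{theorem}[Mixing-time bounds]\label{thm:main}
Assume \eqref{eq:n-large}. Then
\begin{equation}\label{eq:main-a}
\Bigl|\frac{\tmix(\varepsilon)}n-\frac{\log n}{2\theta}\Bigr|\le K^C.
\end{equation}
If $P$ is lazy, then
\begin{equation}\label{eq:main-b}
\max\Bigl\{\tau,\frac{\log n}{2\theta}\Bigr\}-\frac{C\log K}\gamma
\le\frac{\tmix(\varepsilon)}n
\le\tau+\frac{\log n}{2\theta}+\frac{C\log K}\gamma.
\end{equation}
If moreover $\lambda_2=\dots=\lambda_m$, the maximum in \eqref{eq:main-b} can be replaced by the sum.
\end{theorem}

Inequality \eqref{eq:main-a} is Theorem~\ref{thm:intro}(i). Along a sequence of lazy kernels with $n\to\infty$ and $n\ge\kappa^{C_0}$, inequality \eqref{eq:main-b} gives cutoff at time $n\tau$ if $\gamma\tau/\log n\to\infty$. It gives cutoff at time $n\log n/(2\theta)$ if $(\gamma\tau+\log\kappa)/\log n\to0$.

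\section{Proof of the mixing-time bounds}\label{sec:proof}

\subsection{Three estimates and completion of the proof}

The first estimate describes the endpoints of the hidden path.

\begin{proposition}[Endpoint law]\label{prop:endpoint}
Let $\eta$ be attainable with density $h$, and put $u=u(h)$. Let $r$ be either $r(\eta)$, or the density of $U_1$ given an event $\{N(U)=\eta,\ U_n=b\}$ of positive probability. Then
\begin{equation}\label{eq:edge}
|r_xu_y-r_yu_x|\preceq n^{-1/16}\qquad(x\sim y).
\end{equation}
If $\min h\ge1/2$, then $|r-R(h)|\preceq1/n$.
\end{proposition}

If the set where $u$ is small disconnects $\Om$, then \eqref{eq:edge} does not force $r$ to be close to $R(h)$. The second estimate shows that this affects only a small fraction of the steps.

\begin{proposition}[Time-averaged endpoint law]\label{prop:average}
For every initial state and every $T\ge1$,
\[
\frac1n\sum_{k<Tn}\E\,|r(\eta_k)-R(h_k)|\preceq Tn^{-1/200}.
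\]
\end{proposition}

The third estimate treats initial states near equilibrium.

\begin{proposition}[Mixing near equilibrium]\label{prop:local}
There is an absolute constant $C_1\ge2$ with the following property. Put $\rho=K^{-C_1}$ and $\cB=\{\eta:\|h-1\|\le\rho\}$. There is a set $\cA\subseteq\cB$ with $\tmun(\cA)\ge1-K^{-3}$ such that, for every $\eta_0\in\cB$:
\begin{enumerate}
\item[(i)] if $k/n\ge\frac{\log n}{2\theta}+\frac{C\log K}\gamma$, then $\|\tPn^k(\eta_0,\cdot)-\tmun\|_{\mathrm{TV}}\le K^{-2}$;
\item[(ii)] if $k/n\le\frac{\log n}{2\theta}-\frac{C\log K}\gamma$, and the projection of $h_0-1$ on the $\lambda_2$-eigenspace has norm at least $\rho/2$, then $\Pp(\eta_k\in\cA)\le K^{-3}$.
\end{enumerate}
\end{proposition}

We first deduce Theorem~\ref{thm:main}. Besides these propositions and Theorem~\ref{thm:fluid}, we use two facts about the flow that are proved independently in Section~\ref{sec:tau}:
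\begin{equation}\label{eq:flow-facts}
\tau\le\kappa^C,\qquad \|\Phi_{\tau+t}h-1\|^2\le\gamma^{-1}e^{-\gamma t/2}\quad(h\in\cD,\ t\ge0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} Suppose that from a given initial state $\Pp(\eta_k\notin\cB)\le K^{-2}$. By Proposition~\ref{prop:local}(i), after another $n(\frac{\log n}{2\theta}+\frac{C\log K}\gamma)$ steps the distance to $\tmun$ is at most $2K^{-2}\le\varepsilon$, and it does not increase afterwards. For lazy $P$, Theorem~\ref{thm:fluid} and \eqref{eq:flow-facts} provide such a $k\le n(\tau+C\gamma^{-1}\log K)$. This gives the upper bound in \eqref{eq:main-b}.

For general $P$ we must find such a $k\preceq n$. If $x\sim y$ and $u_x\ge u_y$, the expression in \eqref{eq:variance-identity} is at least
\[
\pi(x)u_x\,p(x,x)p(x,y)(u_x-u_y)^2\ge\kappa^{-2}(u_x-u_y)^3.
\]
Since $\min u^2\le h\le\max u^2$ and $\pi(h)=1$, we also have $|h-1|\preceq\max_{x\sim y}|u_x-u_y|$. Hence $\ip{h}{(I-P)R(h)}\succeq|h-1|^3$. By \eqref{eq:drift},
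\[
n\,\E\bigl[\|h_{k+1}\|^2-\|h_k\|^2\mid\cF_k\bigr]\le-K^{-C}|h_k-1|^3+O_*\bigl(|r(\eta_k)-R(h_k)|+1/n\bigr).
\]
Summing and using Proposition~\ref{prop:average}, we get $\min_{k<Tn}\E|h_k-1|^3\preceq T^{-1}+n^{-1/200}$. Take $T$ to be a large fixed power of $K$ and apply Markov's inequality. This gives the upper bound in \eqref{eq:main-a}.

\emph{Lower bounds.} Let $f$ be a unit eigenfunction for $\lambda_2$, and start within $O_*(1/n)$ of $1+\frac34\rho f$. Proposition~\ref{prop:local}(ii) gives $\tmix(\varepsilon)/n\ge\frac{\log n}{2\theta}-C\gamma^{-1}\log K$.

Now let $P$ be lazy. Choose $t\ge\max\{0,\tau-1\}$ and $h\in\cD$ with $|\Phi_th-1|\ge1/2$, and start within $O_*(1/n)$ of $h$. Put $k_0=\lfloor tn\rfloor$. By Theorem~\ref{thm:fluid}, with probability at least $1-K^{-3}$ we have $|h_{k_0}-1|\ge1/4$, and so $\eta_{k_0}\notin\cB$. Thus $\tmix(\varepsilon)>k_0$.

A chain outside $\cB$ can reach $\cA$ only after entering $\cB$, and at the entrance time $\|h-1\|\ge\rho/2$. If $\lambda_2=\lambda_m$, then Proposition~\ref{prop:local}(ii) applies from that state. The strong Markov property gives $\Pp(\eta_{k_0+k}\in\cA)\le2K^{-3}$ for every $k$ allowed in (ii). This proves the last assertion.
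\end{proof}

\subsection{The endpoint law by segment reversal}

\begin{proof}[Proof of Proposition~\ref{prop:endpoint}]
It suffices to treat the density conditioned on $U_n=b$, since $r(\eta)$ is an average of these. Let $\E_{ab}$ denote expectation given $N(U)=\eta$, $U_1=a$ and $U_n=b$, whenever this event has positive probability. Let $M_{xy}$ be the number of steps of $U$ from $x$ to $y$. For $x\sim y$ put
\[
\omega_{xy}:=\frac{M_{xy}+M_{yx}}{2nQ_{xy}}\in[0,\kappa],\qquad
\Delta_{xy}:=\omega_{xx}\omega_{yy}-\omega_{xy}^2.
\]
Counting the steps into and out of $x$ gives
\begin{equation}\label{eq:marginal}
\sum_{y\sim x}p(x,y)\omega_{xy}=h_x+O_*(1/n).
\end{equation}

\step{Step 1. Reversing excursions.}
Let $x\ne y$. Reversing the segment between two consecutive visits to $x$ preserves the weight \eqref{eq:weight}, the counts, the endpoints and $\omega$. Such a segment contributes $0$ or $\pm1$ to $M_{xy}-M_{yx}$, and reversal changes the sign of its contribution. The parts before the first visit and after the last visit together contribute $0$ or $\pm1$. Averaging over independent reversals of all the segments gives
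\begin{equation}\label{eq:orientation}
\bigl|\E_{ab}[M_{xy}-M_{yx}]\bigr|\le1,\qquad \E_{ab}\bigl[(M_{xy}-M_{yx})^2\bigr]\le n.
\end{equation}

\step{Step 2. Reversing an interior segment.}
Let $x\sim y$ be distinct and $1\le i<j<n$. Reverse $U_{i+1},\dots,U_j$. This is a bijection from paths whose $i$-th and $j$-th steps are $xx$ and $yy$ onto paths in which both steps are $xy$. It likewise turns $yy,xx$ into $yx,yx$. It preserves the counts and endpoints, changes $\omega$ by $O_*(1/n)$, and multiplies the weight by $Q_{xy}^2/(Q_{xx}Q_{yy})$. Summing over $i<j$, for $\psi=1$ and for $\psi=\Delta_{xy}$, we obtain
\[
\E_{ab}[\omega_{xx}\omega_{yy}\psi]
=\frac1{n^2Q_{xy}^2}\E_{ab}\left[\left(\binom{M_{xy}}2+\binom{M_{yx}}2\right)\psi\right]+O_*(1/n).
\]
The two binomial coefficients sum to
\[
\tfrac14(M_{xy}+M_{yx})^2+\tfrac14(M_{xy}-M_{yx})^2-\tfrac12(M_{xy}+M_{yx}).
\]
By \eqref{eq:orientation}, it follows that
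\begin{equation}\label{eq:delta}
|\E_{ab}\Delta_{xy}|+\E_{ab}\Delta_{xy}^2\preceq1/n.
\end{equation}

\step{Step 3. Identifying the transition counts.}
Put $D=\max_{x\sim y}|\Delta_{xy}|+1/n$ and $v_x=\sqrt{\omega_{xx}}$. Then $\E_{ab}D^2\preceq1/n$ and $|\omega_{xy}-v_xv_y|\le D^{1/2}$. By \eqref{eq:marginal}, $|vPv-h|\preceq D^{1/2}$, so \eqref{eq:stability} gives $|v-u|\preceq D^{1/4}$. Therefore
\begin{equation}\label{eq:omega}
\E_{ab}\,\omega_{xy}=u_xu_y+O_*(n^{-1/8}).
\end{equation}

Suppose now that $\min h\ge1/2$, so that $\min u\succeq1$. We show that the error in \eqref{eq:omega} is then $O_*(1/n)$. Write $\omega_{xy}=u_xu_y(1+\zeta_{xy})$. If $D$ is below a suitable fixed power of $1/K$, then $v\ge u/2$, so $|\omega_{xy}-v_xv_y|\le D/(v_xv_y)\preceq D$. The second bound in \eqref{eq:stability} gives $|v-u|\preceq D$, and hence $|\zeta|\preceq D$. For larger $D$ this last bound is trivial. Thus $\E_{ab}|\zeta|^2\preceq1/n$.

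Let $\bar\zeta=\E_{ab}\zeta$. Expanding $\Delta_{xy}$ and using \eqref{eq:delta} gives $2\bar\zeta_{xy}=\bar\zeta_{xx}+\bar\zeta_{yy}+O_*(1/n)$. Substituting into \eqref{eq:marginal},
\[
\sum_yp(x,y)u_xu_y(\bar\zeta_{xx}+\bar\zeta_{yy})=O_*(1/n).
\]
At a state $x$ maximizing $|\bar\zeta_{xx}|$, all terms have the same sign. The term $y=x$ then shows that $|\bar\zeta_{xx}|\preceq1/n$. Hence $|\bar\zeta|\preceq1/n$, as claimed.

\step{Step 4. Reversing an initial segment.}
Let $x\sim y$ be distinct and $j<n$. Reversing $U_1,\dots,U_j$ is a bijection from paths that start at $x$ and have $j$-th step $yy$ onto paths that start at $y$ and have $j$-th step $xy$. It preserves the counts and $U_n$, and multiplies the weight by $w_{xy}/w_{yy}$. Summing over $j$,
\[
w_{xy}\,\pi(x)r_x\,\E_{xb}M_{yy}=w_{yy}\,\pi(y)r_y\,\E_{yb}M_{xy},
\]
where a side is zero if its factor $r$ is zero. By \eqref{eq:orientation}, this reads
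\[
r_x\E_{xb}\,\omega_{yy}=r_y\E_{yb}\,\omega_{xy}+O_*(1/n).
\]
Insert \eqref{eq:omega}, and repeat with $x$ and $y$ exchanged. We obtain
\[
\max\{u_x,u_y\}\,|r_xu_y-r_yu_x|\preceq n^{-1/8}.
\]
Since $|r_xu_y-r_yu_x|\le\kappa\max\{u_x,u_y\}$, this proves \eqref{eq:edge}. If $\min h\ge1/2$, the error is $O_*(1/n)$ and $\min u\succeq1$. By irreducibility, $r/u$ is then constant up to $O_*(1/n)$, and $\pi(r)=1$ identifies the constant.
\end{proof}

\subsection{The time spent near the boundary}

\begin{proof}[Proof of Proposition~\ref{prop:average}]
Put $\sigma=n^{-1/100}$, and call $\eta$ \emph{bad} if $\min u\le\sigma/2$. If $\eta$ is not bad, then \eqref{eq:edge} shows that $r/u$ is constant up to $O_*(n^{-1/16}\sigma^{-2})$, so $|r-R(h)|\preceq\sigma$. In all cases $|r-R(h)|\le\kappa$. We divide time into blocks of length $\ell=\lfloor n/(2m)\rfloor$. By the Markov property, it suffices to prove that from every initial state
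\begin{equation}\label{eq:bad-time}
\frac1n\sum_{k<\ell}\Pp(\eta_k\text{ is bad})\preceq\sigma\log n.
\end{equation}

\step{Step 1. A Lyapunov function.}
Choose a state $o$ whose initial count is at least $n/m$. The density at $o$ stays at least $1/(2m)$ throughout the block. Let $H_x$ be the mean hitting time of $o$ from $x$ under $P$, and put $F=1+\max H-H$. Then $1\le F\preceq1$, and $PF=F+1$ away from $o$. Define
\[
f:=1+F^2,\qquad \Psi(h):=\pi\bigl(f\log(\sigma^2+h)\bigr).
\]
The oscillation of $\Psi$ on $\cD$ is $\preceq\log n$.

Fix the current count vector, with its functions $h,u,r$. Let $\mathcal G$ be $n$ times the conditional mean increment of $\Psi$. Put
\[
s=Pu,\qquad \phi_x=\frac1{\sigma^2+u_xs_x},\qquad \phi_{xy}=\frac1{\sigma^2+u_xu_y}.
\]
By \eqref{eq:drift}, Taylor's formula, and the symmetry of $Q_{xy}\phi_{xy}$,
\begin{align*}
\mathcal G&=\sum_{x,y}Q_{xy}f_x\phi_x(r_y-r_x)+O_*(n^{-1}\sigma^{-4})\\
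&=\sum_{x,y}Q_{xy}f_x(\phi_x-\phi_{xy})(r_y-r_x)+\sum_{x,y}Q_{xy}r_x\phi_{xy}(f_y-f_x)+O_*(1).
\end{align*}
In the first sum, $\phi_x-\phi_{xy}=u_x(u_y-s_x)\phi_x\phi_{xy}$. By \eqref{eq:edge}, we may replace $u_x(r_y-r_x)$ by $r_x(u_y-u_x)$ at a cost of $O_*(n^{-1/16}\sigma^{-4})=O_*(1)$. Hence
\begin{equation}\label{eq:generator}
\mathcal G=\sum_x\pi(x)r_x\Bigl[f_x\Gamma_x+\sum_yp(x,y)\phi_{xy}(f_y-f_x)\Bigr]+O_*(1),
\end{equation}
where
\begin{align}
\Gamma_x&:=\phi_x\sum_yp(x,y)(u_y-s_x)(u_y-u_x)\phi_{xy}\notag\\
&\phantom{:}=(\sigma^2+u_x^2)\phi_x^2\sum_yp(x,y)(u_y-s_x)^2\phi_{xy}.\label{eq:Gamma}
\end{align}
The second expression follows from $\sum_yp(x,y)(u_y-s_x)=0$ and the identity
\[
(u_y-u_x)\phi_{xy}-(s_x-u_x)\phi_x=(\sigma^2+u_x^2)(u_y-s_x)\phi_x\phi_{xy}.
\]

\step{Step 2. A lower bound for the drift.}
We have $\sum_yp(x,y)/\phi_{xy}=1/\phi_x$. Therefore \eqref{eq:Gamma} gives
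\[
\Gamma_x\ge\sum_yp(x,y)\frac{(\phi_x-\phi_{xy})^2}{\phi_{xy}}=\sum_yp(x,y)\phi_{xy}-\phi_x,
\]
and Cauchy--Schwarz gives $\sum_yp(x,y)\phi_{xy}F_y^2\ge\phi_x(PF)_x^2$. The bracket in \eqref{eq:generator} is thus at least $\Gamma_x+\phi_x\bigl((PF)_x^2-F_x^2\bigr)$. Now $(PF)^2-F^2\ge1$ away from $o$, while $\phi_o\le2m$. Hence
\begin{equation}\label{eq:drift-lower}
\mathcal G\ge\sum_x\pi(x)r_x(\Gamma_x+\phi_x)-K^C.
\end{equation}

\step{Step 3. The drift at a bad count vector.}
All terms of the sum in \eqref{eq:drift-lower} are nonnegative. We show that one of them is $\succeq1/\sigma$ when $\eta$ is bad. Choose $x_0$ with $r_{x_0}\ge1$. If $u_{x_0}\le\sigma$, then $\phi_{x_0}\succeq1/\sigma$ and we are done.

Otherwise follow a simple path from $x_0$ until it first reaches $\{u\le\sigma/2\}$. By \eqref{eq:edge}, every vertex except the last satisfies
\[
r/u\ge\kappa^{-1/2}-O_*(n^{-1/16}\sigma^{-2})\succeq1.
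\]
Along the path, $\min\{u,\sigma\}$ falls by at least $\sigma/2$. Some step $(x,y)$ therefore has
\[
u_x>\sigma/2,\qquad u_y\le\sigma,\qquad u_x-u_y\ge\sigma/(2m),\qquad r_x\succeq u_x.
\]
Since $s_x\ge u_x/\kappa$, we have $\phi_x\succeq1/(u_xs_x)$. By \eqref{eq:Gamma},
\[
\Gamma_x\succeq(1-u_x/s_x)^2\phi_{xx}+(1-u_y/s_x)^2\phi_{xy},
\qquad\text{and}\qquad \phi_{xy}\ge\frac1{3\sigma u_x}.
\]
If $s_x\ge2\sigma$, the second term is at least $\phi_{xy}/4$. If $s_x<2\sigma$, then $u_x\le2\kappa\sigma$, so $\phi_{xx}\succeq1/(\sigma u_x)$ as well. In that case one of $|1-u_x/s_x|$ and $|1-u_y/s_x|$ is at least $1/(8m)$. In both cases $\Gamma_x\succeq1/(\sigma u_x)$, and so $r_x\Gamma_x\succeq1/\sigma$.

We have proved that $\mathcal G\ge K^{-C}\sigma^{-1}\1_{\{\eta\text{ is bad}\}}-K^C$. Taking expectations, summing over the block, and using the oscillation bound for $\Psi$ gives \eqref{eq:bad-time}.
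\end{proof}

\subsection{From the endpoint law to the fluid limit}

The vector field in \eqref{eq:flow} need not be Lipschitz at the boundary. We use \eqref{eq:monotone} in place of Gronwall's inequality, which also keeps the errors polynomial in $K$ and $T$.

\begin{proof}[Proof of Theorem~\ref{thm:fluid}]
Let $\tilde h$ solve \eqref{eq:unnormalized}, and put
\[
u_k=u(h_k),\qquad S_k=\sum_{j<k}\frac1{n\pi(u_j)},\qquad b_k=h_k-\tilde h(S_k),\qquad \tilde u_k=u(\tilde h(S_k)).
\]
By \eqref{eq:drift} and \eqref{eq:stability},
\[
\E[b_{k+1}-b_k\mid\cF_k]=\frac1n(P-I)\Bigl(r(\eta_k)-R(h_k)+\frac{u_k-\tilde u_k}{\pi(u_k)}\Bigr)+O_*(n^{-3/2}).
\]
Also $|b_{k+1}-b_k|\preceq1/n$ and $\pi(b_k)=0$. Since $\ip{b_k}{u_k-\tilde u_k}\ge0$, we obtain
\[
\E\bigl[\|b_{k+1}\|_{-1}^2-\|b_k\|_{-1}^2\mid\cF_k\bigr]\le K^C\Bigl(\frac{|r(\eta_k)-R(h_k)|}n+n^{-3/2}\Bigr).
\]
Proposition~\ref{prop:average} gives $\E|b_k|^2\preceq Tn^{-1/200}$ for $k\le Tn$.

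It remains to compare the clocks. By \eqref{eq:stability},
\[
t(S_{k+1})-t(S_k)=\frac1n\Bigl(1+O_*\bigl(|b_k|^{1/2}+n^{-1/2}\bigr)\Bigr),
\]
so $\E|t(S_k)-k/n|\preceq T^{5/4}n^{-1/800}$. Finally, $\tilde h(S_k)=\Phi_{t(S_k)}h$, and the flow has speed $\preceq1$.
\end{proof}

\subsection{Mixing near equilibrium}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Write $g=h-1$ and $g_k=h_k-1$. Let $(f_j)$ be an orthonormal eigenbasis of $P$. Under $\tmun$,
\[
\E\|g\|^2=\sum_{j\ge2}\E\Bigl(\frac1n\sum_{i=1}^nf_j(U_i)\Bigr)^2\le\sum_{j\ge2}\frac2{n(1-|\lambda_j|)}\preceq\frac1n.
\]
We may therefore take $\cA=\{\|g\|\le K^{C_2}n^{-1/2}\}$ with an absolute constant $C_2$.

\step{Step 1. Linearization.}
Let $v=u(h)-1$. Since $u(1)=1$, \eqref{eq:stability} gives $|v|\le\kappa|g|$. From $g=(I+P)v+vPv$ we get
\[
R(h)=1+(I+P)^{-1}g+O_*(|g|^2).
\]
Put $A=(I-P)(I+P)^{-1}$. Recall that $Z$ and $U_1$ are conditionally independent given $U_n$. Proposition~\ref{prop:endpoint} now yields
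\begin{align}
(P-I)r(\eta)&=-Ag+O_*(|g|^2+1/n),\label{eq:linear}\\
\Pp(U_1=x,Z=y\mid N(U)=\eta)&=\pi(x)\pi(y)+O_*(|g|+1/n)\label{eq:pair}
\end{align}
when $|g|\le1/2$. Both estimates are trivial when $|g|>1/2$.

On mean-zero functions the spectrum of $A$ lies in $[\theta,\kappa]$, and $A=\theta$ on the $\lambda_2$-eigenspace. Put $B=I-A/n$ and $\beta=1-\theta/n$, and define
\[
\xi_j=g_{j+1}-\E[g_{j+1}\mid\cF_j],\qquad V_k=\sum_{j<k}B^{k-1-j}\xi_j.
\]
By \eqref{eq:drift} and \eqref{eq:linear},
\begin{equation}\label{eq:duhamel}
\|g_k-B^kg_0-V_k\|\preceq\frac1n\sum_{j<k}\beta^{k-1-j}\bigl(\|g_j\|^2+1/n\bigr).
\end{equation}
Each coordinate of $V_k$ in the eigenbasis is a sum of bounded martingale differences, and the squares of their bounds sum to $O_*(1/n)$. Hence $\E\|V_k\|^2\preceq1/n$. By Azuma's inequality and a union bound, the event
\[
\mathcal E=\Bigl\{\max_{k\le n^2}\|V_k\|\le n^{-2/5}\Bigr\}
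\]
has probability at least $1-n^{-2}$.

If $\|g_j\|\le2\rho\beta^j+2n^{-2/5}$ for all $j<k$, then the left-hand side of \eqref{eq:duhamel} is at most $K^C(\rho^2\beta^k+n^{-4/5})$, where $C$ does not depend on $\rho$. Fix $C_1\ge2$ so that $K^C\rho\le1/4$. Induction shows that on $\mathcal E$, for every $k\le n^2$, the assumed bound on $\|g_k\|$ holds and
\begin{equation}\label{eq:expansion}
\|g_k-B^kg_0-V_k\|\le\tfrac14\rho\beta^k+n^{-3/4}.
\end{equation}
In particular,
\begin{equation}\label{eq:second-moment}
\E\|g_k\|^2\preceq\beta^{2k}+1/n\qquad(k\le n^2).
\end{equation}

\step{Step 2. The lower bound.}
Under the hypotheses of (ii), \eqref{eq:expansion} gives $\|g_k\|\ge\frac14\rho\beta^k-\|V_k\|-n^{-3/4}$ on $\mathcal E$. Moreover $\beta^k\ge\frac12e^{-\theta k/n}\ge\frac12K^{C/2}n^{-1/2}$, where $C$ is the constant in (ii). For large $C$, Chebyshev's inequality for $V_k$ proves (ii).

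\step{Step 3. Bringing two copies close together.}
Run two copies from states of $\cB$, and mark the second by primes. At each step, couple their pairs $(U_1,Z)$ maximally. By \eqref{eq:pair} and \eqref{eq:second-moment}, the pairs at time $j\le n^2$ differ with probability $\preceq\beta^j+n^{-1/2}$. Hence $\E\|\xi_j-\xi_j'\|^2\preceq n^{-2}(\beta^j+n^{-1/2})$, and orthogonality of martingale differences gives
\[
\E\|V_k-V_k'\|^2\preceq n^{-1}(\beta^k+n^{-1/2}).
\]
Let $\delta$ be a fixed power of $1/K$, to be chosen below; the implied constants do not depend on it. Put $k_1=\lceil(n/\theta)\log(\sqrt n/\delta)\rceil$, so that $\beta^{k_1}\le\delta n^{-1/2}$. Applying \eqref{eq:expansion} to both copies,
\begin{equation}\label{eq:close}
\E|\eta_{k_1}-\eta'_{k_1}|\preceq\delta n^{1/2}+n^{1/4}.
\end{equation}

\step{Step 4. Smoothing.}
Let $\ell=\lceil\delta n\rceil$. Let $S$ be a sum of $\ell$ independent vectors $e_Y-e_X$ with $(X,Y)\sim\pi\otimes\pi$, independent of both chains. Compare the $\ell$ pairs $(U_1,Z)$ used after time $k_1$ with these independent pairs. Relative entropy is bounded by $\chi^2$-divergence, so the chain rule, \eqref{eq:pair} and \eqref{eq:second-moment} bound the mean conditional relative entropy by
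\[
K^C\sum_{k_1\le k<k_1+\ell}\bigl(\E|g_k|^2+n^{-2}\bigr)\preceq\delta.
\]
By Pinsker's inequality, the laws of $\eta_{k_1+\ell}$ and $\eta_{k_1}+S$ are at total-variation distance $O_*(\sqrt\delta)$. The same holds for the second copy.

Fix $x\ne y$. The law of each summand of $S$ contains, with weight $2\kappa^{-2}$, the uniform law on $\{0,e_x-e_y\}$. Condition on which summands use this component, say $J$ of them, and on the values of the others. Then $S$ is a translate of $\mathrm{Bin}(J,\frac12)\,(e_x-e_y)$. The distance of this binomial law from its unit shift is its largest atom, which is at most $(J+1)^{-1/2}$. So the laws of $S$ and $S+e_x-e_y$ are at distance at most $\E(J+1)^{-1/2}\le\kappa\ell^{-1/2}$.

Together with \eqref{eq:close}, this shows that the laws of $\eta_{k_1+\ell}$ and $\eta'_{k_1+\ell}$ are at distance
\[
O_*\bigl(\sqrt\delta+\delta^{-1/2}n^{-1/4}\bigr).
\]
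Choose $\delta$, and then $C_0$, so that this is at most $K^{-3}$ and $k_1+\ell\le n^2$. Averaging $\eta_0'$ over $\tmun$, which gives mass at least $1-K^{-3}$ to $\cB$, proves (i).
\end{proof}

\section{Bounds for the evaporation time}\label{sec:tau}

In this section $P$ is lazy. Put
\[
\alpha_k:=\|P^k-\Pi\|_{L^1(\pi)\to L^2(\pi)},\qquad \cI^*:=\sum_{k\ge0}\alpha_k.
\]
An $L^1\to L^2$ norm is attained at one of the functions $\1_x/\pi(x)$. Thus $\alpha_k$ is the worst-case $L^2$ distance of $P$ from equilibrium at time $k$. The spectrum of $P$ is nonnegative, so
\begin{equation}\label{eq:I-basic}
\sqrt{1/\min\pi-1}=\alpha_0\le\cI\le\cI^*\le\alpha_0/\gamma.
\end{equation}

\begin{theorem}[Evaporation time and the Green operator]\label{thm:tau}
For every lazy $P$,
\[
\frac14\Bigl(\cI-\frac1\gamma\Bigr)\le\tau\le32\,\cI^*+\frac{C\log\kappa}\gamma,
\]
and \eqref{eq:flow-facts} holds.
\end{theorem}

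\begin{proof}
Let $h$ follow \eqref{eq:flow}, and write $u=u(h)$, $R=R(h)$ and $g=h-1$.

\step{Step 1. The lower bound.}
Start from $\frac12+\frac12\1_x/\pi(x)$, with $x$ chosen so that $\|Gg\|=\cI/2$. As long as $h>0$,
\[
\frac d{dt}\pi(\log h)=\frac1{\pi(u)}\,\pi\Bigl(\frac1u-\frac1{Pu}\Bigr)\ge0,
\]
because $1/Pu\le P(1/u)$. Hence $h$ stays positive and $\pi(\log h)\ge-\log2$. It follows that
\[
\pi(u)=\pi\Bigl(\frac{u+Pu}2\Bigr)\ge\pi(\sqrt h)\ge e^{\pi(\log h)/2}\ge2^{-1/2}.
\]
Laziness gives $\pi(u^2)\le2$, so $\|R-1\|\le\sqrt3$. But $\frac d{dt}Gg=-(R-1)$, and at time $\tau$ we have $\|Gg\|\le1/(2\gamma)$. Thus $\sqrt3\,\tau\ge\frac12(\cI-1/\gamma)$.

\step{Step 2. Dissipation.}
Now start from any point of $\cD$. Put $\cH=\|g\|_{-1}^2$, so that $\|g\|^2\le\cH\le\|g\|^2/\gamma$. By \eqref{eq:variance-identity},
\[
\pi(hu)\ge\pi\Bigl(h\,\frac{u+Pu}2\Bigr)\ge\pi(h^{3/2}).
\]
Also $\pi(u)^2\le\ip{u}{Pu}=1$. Finally, $(1+a)^{3/2}-1-\frac32a\ge\frac14\min\{a^2,|a|^{3/2}\}$ for $a\ge-1$. Therefore
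\begin{equation}\label{eq:dissipation}
\frac{d\cH}{dt}=-2\bigl(\pi(hR)-1\bigr)\le-\frac D2,\qquad D:=\pi\bigl(\min\{g^2,|g|^{3/2}\}\bigr),
\end{equation}
where the minimum and absolute value are taken pointwise. In particular,
\begin{equation}\label{eq:exp-decay}
\frac{d\cH}{dt}\le-\frac\gamma2\,\cH\qquad\text{whenever }\max h\le2.
\end{equation}

\step{Step 3. Interpolation and integration.}
Write $g=g^{(1)}+g^{(2)}$ with $g^{(2)}=g\1_{\{g>1\}}$. Then
\[
\|g^{(1)}\|^2\le D,\qquad \|g^{(2)}\|_{3/2}\le D^{2/3},\qquad \|g^{(2)}\|_1\le1.
\]
By Riesz--Thorin, $\|P^k-\Pi\|_{L^{3/2}\to L^2}\le\alpha_k^{1/3}$. Since $0\le G\le2\sum_k(P^k-\Pi)^2$ as quadratic forms,
\[
\cH\le2\|g^{(1)}\|_{-1}^2+2\|g^{(2)}\|_{-1}^2\le\Lambda(D),\qquad
\Lambda(y):=\frac{2y}\gamma+4\sum_{k\ge0}\min\{\alpha_k^2,\alpha_k^{2/3}y^{4/3}\}.
\]
The function $\Lambda$ is strictly increasing, and \eqref{eq:dissipation} gives $d\cH/dt\le-\frac12\Lambda^{-1}(\cH)$. Initially $\cH\le\Lambda(\kappa)$, since $D\le\|g\|^2\le\kappa$. Because $\alpha_k\le\sqrt\kappa(1-\gamma)^k$, there is $y_0=\kappa^{-C}$ with $\Lambda(y_0)<1/(4\kappa)$. Once $\cH\le\Lambda(y_0)$, we have $|g|^2\le\kappa\cH<1/4$ at all later times. Hence
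\[
\tau\le\int_{y_0}^\kappa\frac{2\Lambda'(y)}y\,dy
\le\frac4\gamma\log\frac\kappa{y_0}+8\sum_k\int_0^{\alpha_k}\frac43\alpha_k^{2/3}y^{-2/3}\,dy
\le\frac{C\log\kappa}\gamma+32\,\cI^*.
\]
With \eqref{eq:I-basic} and \eqref{eq:exp-decay}, this also proves \eqref{eq:flow-facts}.
\end{proof}

\begin{corollary}[Order of the mixing time]\label{cor:order}
If $P$ is lazy and \eqref{eq:n-large} holds, then
\[
c\,n\Bigl(\frac{\log n}\gamma+\cI\Bigr)\le\tmix(\varepsilon)\le C\,n\Bigl(\frac{\log n}\gamma+\cI^*\Bigr).
\]
Moreover $\cI^*\le C\,\cI\log(2/\gamma)$, and $\cI^*\le C\,\cI\sqrt{\log(2/\gamma)}$ if $P$ is transitive. In particular, Theorem~\ref{thm:intro}(ii) holds.
\end{corollary}

\begin{proof}
Here $\gamma/2\le\theta\le\gamma$. For large $C_0$, the error term in \eqref{eq:main-b} is at most $\log n/(4\theta)$. The two bounds now follow from Theorem~\ref{thm:tau}.

Since $(k+1)\lambda^k\le(1-\lambda)^{-1}$ on $[0,1)$, we have $\alpha_k\le\cI/(k+1)$. Put $k_0=\lceil1/\gamma\rceil$. Then $\sum_{k\ge k_0}\alpha_k\le\alpha_{k_0}/\gamma\le\cI$ and $\sum_{k<k_0}\alpha_k\le\cI(1+\log k_0)$. In the transitive case $\alpha_k^2=\sum_{j\ge2}\lambda_j^{2k}$, so
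\[
\sum_k(k+1)\alpha_k^2=\sum_{j\ge2}(1-\lambda_j^2)^{-2}\le\cI^2.
\]
Cauchy--Schwarz then gives $\sum_{k<k_0}\alpha_k\le\cI\sqrt{1+\log k_0}$.
\end{proof}

For lazy chains whose gap is bounded away from zero, \eqref{eq:I-basic} makes the two bounds match. The mixing time is then of order $n\bigl(\log n+(\min\pi)^{-1/2}\bigr)$.

\section{The complete-graph case: an explicit evaporation time}\label{sec:complete}

\begin{proposition}[Exact constants on the lazy complete graph]
Let $\pi$ be uniform and $P=(I+\Pi)/2$. Then $\tau=\boldsymbol\pi\sqrt{m/2}+O(\log m)$. Under \eqref{eq:n-large},
\[
\tmix(\varepsilon)=n\Bigl(\boldsymbol\pi\sqrt{m/2}+\tfrac32\log n+O_\varepsilon(\log m)\Bigr).
\]
\end{proposition}

\begin{proof}
The relations $h=uPu$ and $\pi(h)=1$, and equation \eqref{eq:flow}, become
\[
h=\frac{R(R+1)}{2+\Var_\pi(R)},\qquad \partial_th=\frac{1-R}2.
\]
Put $M=m-1$, $H=\max h$ and $y=\max R-1\in[0,M]$. The two maxima are attained at the same states, so $H'=-y/2$ almost everywhere. We have $\Var_\pi(R)\ge y^2/M$, with equality if the other $m-1$ coordinates agree. Thus
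\[
H\le\chi(y):=\frac{(y+1)(y+2)}{2+y^2/M},\qquad
\chi'(y)=\frac{4y+6-(3y^2+4y)/M}{(2+y^2/M)^2}.
\]
The derivative is positive on $[0,M]$, and $\chi(0)=1$, $\chi(M)=m$. Hence $H'\le-\chi^{-1}(H)/2$. By symmetry and uniqueness of the flow, equality holds when the initial density is a point mass.

Let $y_0=\chi^{-1}(3/2)$, which lies in $[1/4,1]$. The longest time needed to reach $H\le3/2$ is therefore exactly
\[
T=\int_{y_0}^M\frac{2\chi'(y)}y\,dy
=\int_0^\infty\frac{8\,dy}{(2+y^2/M)^2}+O(\log m)
=\boldsymbol\pi\sqrt{m/2}+O(\log m).
\]
By definition $\tau\ge T$, and \eqref{eq:exp-decay} gives $\tau\le T+O(\log m)$. Finally, $\kappa=2m^2$, $\lambda_2=\lambda_m=1/2$ and $\theta=1/3$, so the last assertion of Theorem~\ref{thm:main} applies.
\end{proof}

\section{The torus case}\label{sec:torus}

\begin{theorem}[A transition above dimension four]
Fix $d\ge1$, and let $P$ be lazy simple random walk on $\mathbb Z_L^d$ with $L\ge3$. Under \eqref{eq:n-large},
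\[
\tmix(\varepsilon)=\Theta_d\bigl(n(L^2\log n+L^{d/2})\bigr).
\]
If $d\ge5$, $L\to\infty$ and $\log n=o(L^{d/2-2})$, there is cutoff at time $n\tau=\Theta_d(nL^{d/2})$.
\end{theorem}

\begin{proof}
In this proof constants may depend on $d$. We have $\kappa=4dL^d$ and $\gamma=\Theta(L^{-2})$. The eigenvalue with frequency $j\in\mathbb Z^d\cap(-L/2,L/2]^d$ lies between $0$ and $e^{-c|j|^2/L^2}$. Thus $\alpha_0^2=L^d-1$ and, for $k\ge1$,
\[
\alpha_k^2\le\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-2ck|j|^2/L^2}\le C(L^2/k)^{d/2}e^{-ck/L^2}.
\]
Summing the square roots shows that $\cI^*$ is $O(L^2)$ for $d\le3$, $O(L^2\log L)$ for $d=4$, and $O(L^{d/2})$ for $d\ge5$. Since $\cI\ge\alpha_0$ and $n\ge L$, Corollary~\ref{cor:order} gives the order of $\tmix$. For $d\ge5$ and large $L$, Theorem~\ref{thm:tau} gives $\tau=\Theta(L^{d/2})$, and cutoff follows from \eqref{eq:main-b}.
\end{proof}

\section{The general mixing-time problem}\label{sec:open}

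\subsection{What is proved for long windows}

For a fixed kernel with positive holding probabilities, the mixing time is determined up to $O(n)$. For lazy kernels satisfying \eqref{eq:n-large}, it is within absolute constant factors of $n(\tau+\gamma^{-1}\log n)$.

Two points are not settled. First, our bounds on $\tau$ involve $\cI$ and $\cI^*$, which may differ by a logarithmic factor. This does not affect the order of $\tmix$ on tori or for chains with a uniform gap, but we do not know whether $\tau\le C(\cI+\gamma^{-1}\log\kappa)$ always holds. Second, when $\tau$ and $\gamma^{-1}\log n$ are comparable and $P$ has several nontrivial eigenvalues, the leading terms in \eqref{eq:main-b} differ by a factor of up to two. We do not prove cutoff in that regime.

\subsection{Why the present proof requires holding and long windows}

The reversals in Proposition~\ref{prop:endpoint} compare each transition $xy$ with the holding steps $xx$ and $yy$. Positive holding probabilities also make $u(h)$ unique, which fails for bipartite chains. The exponent $C_0$ is large and has not been optimized. Some lower bound on $n$ is inherent in the method, since the analysis near equilibrium needs a typical window to use every edge many times. Shorter windows require a different description of the hidden path.

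\end{document}
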